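\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{informal}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\dmin}{\delta_{\min}}
\newcommand{\dmax}{\delta_{\max}}

\begin{document}

\title{A Short Proof of Round-Preserving Compression\\ for Prior-Free Interactive Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Padda and Touchette [arXiv:2507.13464] showed that $n$ parallel executions of a $j$-round protocol over finite alphabets can be simulated in $j+1$ rounds on every pair of input sequences. With high probability, the communication rate is asymptotically at most the information cost under the joint type of the inputs, and the rate of shared randomness is at most the entropy of the transcript given the inputs. We give a short, self-contained proof. The players draw each message from a random bin, and one application of Jensen's inequality to the whole transcript shows both that they agree and that their output has nearly the right distribution. We also recover the finite-length bounds of the original theorem, under a condition on the sample size that its proof uses but its statement omits. We show that those bounds are false if the condition is dropped.

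\section{Introduction}

\subsection{Motivation and Prior Work}

\subsubsection{One-way communication}

\paragraph{Binning}
Suppose that a sender holds $X^n$ and a receiver holds $Y^n$, drawn i.i.d.\ from a known distribution, and that both want the output $M^n$ of a memoryless channel applied to $X^n$. By the Slepian--Wolf theorem \cite{SW}, the receiver can recover $M^n$ from about $nH(M|Y)$ bits of a random label attached to it. About $nH(M|X)$ of these bits are nearly uniform even given $X^n$. They can therefore be read from shared randomness, provided that the sender picks $M^n$ to match them. This leaves about $nI(M;X|Y)$ bits to transmit. The resulting statement is the reverse Shannon theorem \cite{BDHSW}, in its version with side information \cite{LD}.

\paragraph{Randomized encoders and decoders}
Yassaee, Aref and Gohari \cite{YAG} observed that when encoders and decoders choose among candidates with probability proportional to a weight, Jensen's inequality can replace the usual covering and packing lemmas. Yassaee \cite{Yas} applied the same idea to the fidelity between distributions.

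\subsubsection{Interactive communication}

\paragraph{Inputs with a known prior}
Braverman and Rao \cite{BR} showed that many copies of an interactive protocol can be simulated at a rate equal to its information cost. Yassaee, Gohari and Aref \cite{YGA} used binning to find the trade-off between communication and shared randomness for a fixed number of rounds. Tyagi, Venkatakrishnan, Viswanath and Watanabe \cite{TVVW} obtained one-shot bounds by combining Slepian--Wolf coding with the leftover hash lemma in each round.

\paragraph{Inputs without a prior}
Braverman \cite{Bra} treated worst-case inputs through a minimax argument, without preserving rounds or bounding the shared randomness. Padda and Touchette \cite[Theorem 6]{PT} achieved both, at the price of one extra message. Their players first estimate the joint type of the inputs from a sample. Desruisseaux, Ducharme, Padda and Touchette \cite{DDPT} later proved an analogue for quantum protocols with classical inputs. Their proof rests on a de Finetti reduction and on state redistribution, and their simulation uses qubits and entanglement.

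\subsection{Summary of Results}

We reprove Theorem 6 of \cite{PT}. The proof given there develops several kinds of conditional typical sets. In each round it bounds four error events, proves that bin sizes concentrate, enlarges the typicality radius, and derandomizes. It then joins the rounds by a hybrid argument. In the proof below, the analysis of a round consists of two expectations, and the protocol is derandomized once. Beyond basic properties of entropy, we use only the inequalities of Jensen, Markov, Cauchy--Schwarz and Hoeffding.

\subsubsection{Techniques}

\paragraph{One inequality for the whole transcript}
Let $P$ be the distribution of the true transcript, and let $w(\bfm)$ be the probability that both players output $\bfm$. Our protocol satisfies
\[
  w(\bfm)\ \ge\ \frac{P(\bfm)}{U_1V_1\cdots U_jV_j},
\]
where $U_i$ and $V_i$ are normalized weights of the bins used by the sender and the receiver in round $i$. For most $\bfm$, each of these has expectation barely above $1$. By Jensen's inequality, the fidelity $\sum_{\bfm}\sqrt{P(\bfm)w(\bfm)}$ then has expectation near $1$. Since it never exceeds $1$, it is usually near $1$, and this gives both agreement and correctness.

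\paragraph{Origin of the ingredients}
The sampling step is that of \cite{PT}, as is the use of Newman's argument \cite{New} for this problem. The binning follows \cite{BDHSW,YGA,TVVW}, and the use of Jensen's inequality and fidelity follows \cite{YAG,Yas}. The receiver uses the stochastic conditional entropy decoder studied in \cite{TM}, a randomized form of minimum entropy decoding \cite{CK}. Our contribution is to combine these ideas so that all rounds are analyzed together, directly on a fixed pair of inputs.

\subsubsection{Results}

\begin{informal}[Informal version of Theorem~\ref{thm:main}]
Fix a $j$-round protocol $\pi$ over finite alphabets. There is a $(j+1)$-round protocol that simulates $n$ executions of $\pi$ with error $o(1)$ on every input $(x^n,y^n)$. If the input has joint type $t$, then with probability $1-o(1)$ the players exchange at most $nIC_t(\pi)+o(n)$ bits and read at most $nH(M_{\le j}|XY)_{t\cdot p}$ shared random bits.
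\end{informal}

Section~\ref{sec:prelim} proves five standard facts. Section~\ref{sec:one} treats a single message. Section~\ref{sec:int} proves the theorem and restates it in the parameters of \cite{PT}, with the required condition on the sample size. The Appendix contains the substitution of parameters and the counterexample. Neither is needed for Theorem~\ref{thm:main}.

\section{Notation and Preliminaries}\label{sec:prelim}

All alphabets are finite and logarithms are in base $2$. A subscript on an entropy names the underlying distribution.

\subsection{Information theory}

Let $h_2$ be the binary entropy function, and put $\gamma(q,\theta)=\theta\log q+h_2(\theta)$ for $0\le\theta\le1$. The first lemma is a classical form of the Alicki--Fannes inequality (see \cite{Win}).

\begin{lemma}[Continuity]\label{lem:cont}
Let $\mu,\nu$ be distributions on $\cM\times\cZ$ with $|\cM|\le q$ and $\frac12\|\mu-\nu\|_1\le\theta\le1$. Then $|H(M|Z)_\mu-H(M|Z)_\nu|\le\gamma(q,\theta)$.
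\end{lemma}
\begin{proof}
Since $\min(\mu,\nu)$ has mass at least $1-\theta$, there are distributions $\rho,\mu',\nu'$ with $\mu=(1-\theta)\rho+\theta\mu'$ and $\nu=(1-\theta)\rho+\theta\nu'$. Conditioning on which component is used lowers $H(M|Z)$ by an amount between $0$ and $h_2(\theta)$. Hence both entropies exceed $(1-\theta)H(M|Z)_\rho$ by an amount between $0$ and $\theta\log q+h_2(\theta)$.
\end{proof}

For a distribution $P$ and a function $w\ge0$ of total mass $W\le1$, the \emph{fidelity} is $F(P,w)=\sum_m\sqrt{P(m)w(m)}$. By Cauchy--Schwarz, $F(P,w)\le\sqrt W\le1$.

\begin{lemma}[Fidelity]\label{lem:fid}
If $F(P,w)\ge1-2\beta^2$ with $0<\beta\le\frac12$, then $W\ge1-4\beta^2$ and $\|P-w/W\|_1\le4\beta$.
\end{lemma}
\begin{proof}
The first claim follows from $W\ge F(P,w)^2>0$. The distribution $P'=w/W$ satisfies $P'\ge w$, so
\[
\|P-P'\|_1\le\|\sqrt P+\sqrt{P'}\|_2\,\|\sqrt P-\sqrt{P'}\|_2\le2\sqrt{2-2F(P,w)}\le4\beta.\qedhere
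\]
\end{proof}

\subsection{Types}

The \emph{type} of a sequence is the empirical distribution of its symbols. The \emph{joint type} of several sequences of equal length is the type of the corresponding sequence of tuples. For $m^n\in\cM^n$ and $z^n\in\cZ^n$ with joint type $\tau$, define
\begin{equation}\label{eq:Q}
  Q(m^n|z^n)=2^{-nH(M|Z)_\tau}.
\end{equation}

\begin{lemma}[Maximum likelihood; see \cite{CK}]\label{lem:types}
Every channel $p$ from $\cZ$ to $\cM$ satisfies $p^n(m^n|z^n)\le Q(m^n|z^n)$. Moreover, $\sum_{m^n}Q(m^n|z^n)\le(n+1)^{|\cM||\cZ|}$ for every $z^n$.
\end{lemma}
\begin{proof}
We have $-\frac1n\log p^n(m^n|z^n)=-\sum_{m,z}\tau(m,z)\log p(m|z)\ge H(M|Z)_\tau$, with equality for the channel $p=\tau_{M|Z}$. By the case of equality, the strings $m^n$ with a given joint type contribute at most $1$ to the sum. There are at most $(n+1)^{|\cM||\cZ|}$ joint types.
\end{proof}

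\subsection{Interactive protocols and information cost}

We use the model of \cite{PT}. Alice holds $X\in\cX$, Bob holds $Y\in\cY$, and they send messages $M_i\in\cM_i$ in turn, starting with Alice. Write $S_i$ for the view of the sender before round $i$, and $T_i$ for that of the receiver. Thus $S_i=(X,M_{<i})$ and $T_i=(Y,M_{<i})$ for odd $i$, and the two are exchanged for even $i$. A \emph{$j$-round protocol} $\pi$ is a list of channels $p_1,\dots,p_j$, where $p_i$ produces $M_i$ from $S_i$. Throughout,
\[
  a=|\cX||\cY|,\qquad d=a\,|\cM_1|\cdots|\cM_j|,\qquad q=\max_i|\cM_i|.
\]

An input distribution $\mu$ induces a distribution $\mu\cdot p$ of $(X,Y,M_{\le j})$, and $\|\mu\cdot p-\nu\cdot p\|_1=\|\mu-\nu\|_1$. The \emph{information cost} is $IC_\mu(\pi)=I(M_{\le j};X|Y)+I(M_{\le j};Y|X)$, evaluated under $\mu\cdot p$, and $IC(\pi)=\max_\mu IC_\mu(\pi)$. Under $\mu\cdot p$ we have $H(M_i|S_i)=H(M_i|XYM_{<i})\le H(M_i|T_i)$. The chain rule therefore gives
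\begin{equation}\label{eq:chain}
  \sum_iH(M_i|S_i)=H(M_{\le j}|XY),\qquad
  \sum_i\big(H(M_i|T_i)-H(M_i|S_i)\big)=IC_\mu(\pi).
\end{equation}

The protocol $\pi^n$ runs $\pi$ independently on each coordinate of $(x^n,y^n)$. Players who simulate it have private coins and a common string of uniform bits. The shared randomness used is the number of bits that they read from this string. As in \cite{PT}, naming one of $N$ objects counts as $\log N$ bits; rounding up would add at most two bits to each of our messages.

\subsection{Concentration inequalities}

Hoeffding's inequality \cite{Hoe} states that an average of $k$ independent $[0,1]$-valued variables exceeds its mean by more than $u>0$ with probability at most $e^{-2ku^2}$.

\begin{lemma}[Concentration of types; see \cite{WOSVW}]\label{lem:conc}
Let $Z_1,\dots,Z_k\in\cZ$ be independent, let $\tau$ be their type, and let $\mu$ be the average of their distributions. For $\theta>0$, we have $\Pr[\|\tau-\mu\|_1>\theta]\le(2^{|\cZ|}-2)e^{-k\theta^2/2}$.
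\end{lemma}
\begin{proof}
If $\|\tau-\mu\|_1>\theta$, then $\tau(A)>\mu(A)+\theta/2$ for some nonempty proper subset $A$ of $\cZ$. Apply Hoeffding's inequality to each such $A$.
\end{proof}

\begin{lemma}[Newman's argument \cite{New}]\label{lem:newman}
Let $\epsilon>0$, and suppose that a random variable $\omega$ lies in each of $N$ given sets with probability at most $2\epsilon$. For every positive integer $s\ge(\log N)/\epsilon$, there is a list of $s$ values of $\omega$ with at most $4\epsilon s$ entries in each of the sets.
\end{lemma}
\begin{proof}
Draw the entries independently, and let $K_z$ count those in the $z$th set. Then $\E\sum_z2^{K_z}\le N(1+2\epsilon)^s\le2^{\epsilon s}2^{3\epsilon s}$. Hence some list has $K_z\le4\epsilon s$ for all $z$.
\end{proof}

\section{Simulation of One-Way Communication}\label{sec:one}

Let $\Omega$ be a finite set and let $0\le r\le\ell$ be integers. Each element of $\Omega$ carries a binary \emph{label} of length at least $\ell$, known to both players. The sender holds a distribution $P$ on $\Omega$, and the receiver holds a weight function $Q>0$ on $\Omega$. They run the following \emph{binning procedure}.
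\begin{enumerate}
\item Both players read $r$ shared random bits.
\item The sender outputs an element whose label starts with these bits, chosen with probability proportional to $P$, and transmits the next $\ell-r$ bits of its label.
\item The receiver now has $\ell$ bits, and outputs an element whose label starts with them, chosen with probability proportional to $Q$.
\end{enumerate}
A player who has no candidate of positive weight chooses an arbitrary element. If $\ell-r>\log|\Omega|$, the sender transmits the chosen element itself and the receiver outputs it. The message therefore has length $\min(\ell-r,\log|\Omega|)$.

\begin{lemma}\label{lem:bin}
Let $m\in\Omega$ with $P(m)>0$. Let $B_u$ be the set of elements whose labels agree with that of $m$ in the first $u$ bits, and put $U=2^rP(B_r)$ and $V=Q(B_\ell)/Q(m)$. For every labeling, both players output $m$ with probability at least $P(m)/(UV)$. If the labels are independent and uniform, then
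\[
  \E U=1+(2^r-1)P(m),\qquad \E V\le1+2^{-\ell}\,\frac{Q(\Omega)}{Q(m)}.
\]
\end{lemma}
\begin{proof}
The shared bits match the label of $m$ with probability $2^{-r}$. The sender then chooses $m$ with probability $P(m)/P(B_r)$, after which the receiver outputs $m$ with probability at least $Q(m)/Q(B_\ell)$. The product of these three numbers is $P(m)/(UV)$. For the expectations, note that $B_u$ always contains $m$, and contains any other given element with probability $2^{-u}$.
\end{proof}

\section{Prior-Free Simulation of Interactive Communication}\label{sec:int}

\subsection{$(j+1)$-round simulation of a $j$-round protocol}

In the following theorem, $k$ is the number of sampled coordinates and $\theta$ is the accuracy of the estimated type. The parameters $\epsilon$ and $\beta$ control the probability of failure and the simulation error, respectively.

\begin{theorem}\label{thm:main}
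Let $\pi$ be a $j$-round protocol over finite alphabets. Let $n,k\ge1$ be integers, and let $0<\theta\le1$ and $0<\beta\le\epsilon\le\frac18$ satisfy
\begin{equation}\label{eq:hyp}
  (2^a-2)e^{-k\theta^2/2}\le\epsilon,\qquad 2^de^{-n\theta^2/2}\le\beta^3.
\end{equation}
Put $\gamma=\gamma(q,\theta)$, $\lambda=\log(j/\beta^3)$, $s=1+\lfloor(n\log a)/\epsilon\rfloor$ and
\[
  L=k\log a+\log s+j\big(4n\gamma+d\log(n+1)+2\lambda+2\big).
\]
There is a $(j+1)$-round protocol with the following properties on every input $(x^n,y^n)$. Here $t$ is the joint type of the input, and $P$ is the distribution of the transcript of $\pi^n$ on it.
\begin{itemize}
\item The first message, sent by Bob, has fixed length $k\log|\cY|+\log s$.
\item The second message always has length at most $k\log|\cX|+n\log|\cM_1|$. For $i\ge2$, message $i+1$ always has length at most $n\log|\cM_i|$.
\item The total communication never exceeds $nIC(\pi)+L$.
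\item There is an event $E_{good}$ of probability at least $1-5\epsilon$, conditional on which:
\begin{itemize}
\item the total communication is at most $nIC_t(\pi)+L$;
\item at most $nH(M_{\le j}|XY)_{t\cdot p}$ shared random bits are used;
\item the players output the same transcript, and its distribution $\widetilde P$ satisfies $\|\widetilde P-P\|_1\le4\beta$.
\end{itemize}
\end{itemize}
\end{theorem}

For fixed $\pi$ and large $n$, the choice $k=\lceil n^{3/4}\rceil$, $\theta=n^{-1/4}$ and $\epsilon=\beta=e^{-n^{1/4}/4}$ satisfies \eqref{eq:hyp} and gives $L=O(n^{3/4}\log n)$. This yields the statement in the introduction.

\begin{proof}
A \emph{seed} consists of $k$ positions in $\{1,\dots,n\}$ and a sufficiently long label for every string in each $\cM_i^n$. In a \emph{random seed}, all of these are independent and uniform. The protocol uses a fixed list of $s$ seeds, which we choose below.
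\begin{enumerate}
\item Bob privately picks a uniform entry of the list. He sends its index and his symbols at its $k$ positions.
\item Alice begins her first message with her symbols at these positions. Both players compute the type $\tilde t$ of the $k$ sampled pairs, and set
\begin{align*}
  r_i&=\max\big\{0,\ \big\lfloor n\big(H(M_i|S_i)_{\tilde t\cdot p}-\gamma\big)-\lambda\big\rfloor\big\},\\
  \ell_i&=\big\lceil n\big(H(M_i|T_i)_{\tilde t\cdot p}+\gamma\big)+d\log(n+1)+\lambda\big\rceil.
\end{align*}
\item For $i=1,\dots,j$, they run the binning procedure on $\cM_i^n$ with parameters $r_i\le\ell_i$ and fresh shared bits. The sender uses the distribution $p_i^n(\,\cdot\,|\text{own view})$, and the receiver uses the weight $Q(\,\cdot\,|\text{own view})$ of \eqref{eq:Q}. A player's view consists of that player's input and earlier outputs.
\end{enumerate}
This takes $j+1$ messages. Their lengths depend only on $\tilde t$, so the protocol is well defined even if the players' outputs come to differ.

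\medskip\noindent\emph{A random seed is usually good.}
Fix the input. For a given seed, let $w(\bfm)$ be the probability that both players output the transcript $\bfm=(m_1^n,\dots,m_j^n)$. Call the seed \emph{good} for this input if
\[
  \|\tilde t-t\|_1\le\theta\qquad\text{and}\qquad F(P,w)\ge1-2\beta^2.
\]
For a random seed, the sampled pairs are independent with distribution $t$. By Lemma~\ref{lem:conc} and \eqref{eq:hyp}, the first condition fails with probability at most $\epsilon$. Fix positions for which it holds, so that only the labels remain random.

Call $\bfm$ \emph{typical} if $P(\bfm)>0$ and the joint type $\tau$ of $(x^n,y^n,\bfm)$ satisfies $\|\tau-t\cdot p\|_1\le\theta$. Under $P$, the $n$ coordinates of $(x^n,y^n,\bfm)$ are independent and their average distribution is $t\cdot p$. By Lemma~\ref{lem:conc} and \eqref{eq:hyp}, the typical transcripts have total probability at least $1-\beta^3$.

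Let $\bfm$ be typical. Let $U_i$ and $V_i$ be the quantities of Lemma~\ref{lem:bin} for the string $m_i^n$, when both players have so far output $m_{<i}^n$. Multiplying the bounds of that lemma over the rounds gives
\begin{equation}\label{eq:prod}
  w(\bfm)\ge\frac{P(\bfm)}{U_1V_1\cdots U_jV_j}.
\end{equation}
Since $\frac12\|\tau-\tilde t\cdot p\|_1\le\theta$, Lemmas~\ref{lem:cont} and~\ref{lem:types} show that
\begin{align*}
  p_i^n(m_i^n|\text{sender's view})&\le2^{-nH(M_i|S_i)_\tau}\le2^{-n(H(M_i|S_i)_{\tilde t\cdot p}-\gamma)},\\
  Q(m_i^n|\text{receiver's view})&=2^{-nH(M_i|T_i)_\tau}\ge2^{-n(H(M_i|T_i)_{\tilde t\cdot p}+\gamma)},
\end{align*}
and that the receiver's total weight is at most $(n+1)^d$. By Lemma~\ref{lem:bin} and the choice of $r_i$ and $\ell_i$, both $\E U_i$ and $\E V_i$ are at most $1+2^{-\lambda}=1+\beta^3/j$. (When $r_i=0$, we have $U_i=1$.)

The function $(z_1\cdots z_{2j})^{-1/2}=\exp(-\frac12\sum_i\ln z_i)$ is convex for positive arguments. By \eqref{eq:prod} and Jensen's inequality,
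\begin{equation}\label{eq:key}
  \E F(P,w)\ \ge\sum_{\bfm\text{ typical}}P(\bfm)\prod_{i=1}^j(\E U_i\,\E V_i)^{-1/2}
  \ \ge\ (1-\beta^3)\Big(1+\frac{\beta^3}{j}\Big)^{-j}\ \ge\ 1-2\beta^3.
\end{equation}
Markov's inequality, applied to $1-F(P,w)\ge0$, shows that the second condition fails with probability at most $\beta\le\epsilon$. A random seed is therefore good except with probability at most $2\epsilon$.

\medskip\noindent\emph{The list and the event $E_{good}$.}
There are $a^n$ inputs. By Lemma~\ref{lem:newman}, there is a list of $s$ seeds such that, for every input, all but a $4\epsilon$ fraction of them are good. We use this list. Let $E_{good}$ be the event that Bob picks a good seed and the players output the same transcript.

By Lemma~\ref{lem:fid}, with any good seed the players agree with probability at least $1-4\beta^2$, and conditional on agreement their output distribution is within $4\beta$ of $P$. Hence $\Pr[\lnot E_{good}]\le4\epsilon+4\beta^2\le5\epsilon$. Since $\widetilde P$ is a mixture of these conditional distributions, $\|\widetilde P-P\|_1\le4\beta$.

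\medskip\noindent\emph{Costs.}
The bounds on individual messages hold by construction. By \eqref{eq:chain}, the total communication is at most
\[
  \log s+k\log a+\sum_i(\ell_i-r_i)\ \le\ nIC_{\tilde t}(\pi)+L-2jn\gamma\ \le\ nIC(\pi)+L.
\]
For a good seed, Lemma~\ref{lem:cont} shows that replacing $\tilde t$ by $t$ changes each $H(M_i|S_i)$ and $H(M_i|T_i)$ by at most $\gamma$. Thus $IC_{\tilde t}(\pi)\le IC_t(\pi)+2j\gamma$, which gives the communication bound on $E_{good}$. Likewise $r_i\le nH(M_i|S_i)_{t\cdot p}$, and so $\sum_ir_i\le nH(M_{\le j}|XY)_{t\cdot p}$ by \eqref{eq:chain}.
\end{proof}

\subsection{The theorem in the parameters of Padda and Touchette}

Let $\delta,\delta',\delta'',\delta_s>0$, where $n\delta_s$ is the number of sampled coordinates and is an integer. Following \cite{PT}, define
\begin{gather*}
  \delta'''=\frac{\delta'^2}{2\ln2}-\frac{2d}{n}\log(n+1),\qquad
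  \dmin=\min(\delta,\delta'',\delta'''),\qquad
  \dmax=\max\big(\delta+(j-1)\delta',\delta',\delta''\big),\\
  \eta_3=5j\gamma(q,a\dmax)+\frac{2j}{n}\log n+\frac{4jd}{n}\log(n+1)+3j\dmax+O\Big(\frac jn\Big).
\end{gather*}
We read the alphabet $\cM$ in their definition of $\delta'''$ as $\cM_1\times\dots\times\cM_j$. We take $a\dmax\le1$, since otherwise $\eta_3$ is undefined. The implied constants here and in Corollary~\ref{cor:PT} depend only on $a$.

\begin{corollary}[Theorem 6 of \cite{PT}]\label{cor:PT}
Suppose that
\begin{equation}\label{eq:sample}
  2a\,e^{-2n\delta_s\delta^2}\le2^{-n\dmin^2}.
\end{equation}
Then there is a $(j+1)$-round protocol with the following properties on every input.
\begin{itemize}
\item The first message has a fixed length of at most $n\delta_s\log|\cY|+\log n+2n\dmin^2+O(1)$.
\item The second message always has length at most $n(\delta_s\log|\cX|+\log|\cM_1|)$. For $i\ge2$, message $i+1$ always has length at most $n\log|\cM_i|$.
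\item There is an event $E_{good}$ with $\Pr[\lnot E_{good}]\le j2^{-n\dmin^2+3}$, conditional on which:
\begin{itemize}
\item the total communication is at most $n(IC_t(\pi)+\delta_s\log a+\eta_3)$;
\item at most $nH(M_{\le j}|XY)_{t\cdot p}$ shared random bits are used;
\item the players output the same transcript, and $\|\widetilde P-P\|_1\le j(2^{-n\delta'''}+\delta'')$.
\end{itemize}
\end{itemize}
\end{corollary}

Outside trivial cases, this is Theorem~\ref{thm:main} with $k=n\delta_s$, $\theta=a\dmax$, $\epsilon=2^{-n\dmin^2}$ and $\beta=\epsilon/\sqrt n$. The arithmetic is in the Appendix. The statement in \cite{PT} allows a further $j\log\log e$ shared bits, which we do not need.

Condition \eqref{eq:sample} does not appear in the statement in \cite{PT}, but it is implicit in the proof. Its left side is the failure probability in their sampling lemma \cite[Lemma 5]{PT}, and their union bound counts the failure of sampling as at most $2^{-n\dmin^2}$. Some lower bound on $\delta_s$ is unavoidable.

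\begin{proposition}\label{prop:need}
Corollary~\ref{cor:PT} is false if condition \eqref{eq:sample} is omitted.
\end{proposition}

The counterexample is also in the Appendix.

\section{Conclusion}

The prior-free compression theorem of \cite{PT} reduces to the two expectations in Lemma~\ref{lem:bin} and the single estimate \eqref{eq:key}. Interaction causes no extra work, because lower bounds on the probabilities of individual messages multiply across rounds. As in \cite{PT}, the protocol is obtained by the probabilistic method, and we make no claim about its computational efficiency.

\appendix
\section{Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:PT}]
Put $k=n\delta_s$, $\theta=a\dmax$, $\epsilon=2^{-n\dmin^2}$ and $\beta=\epsilon/\sqrt n$. We first remove three trivial cases.
\begin{itemize}
\item If $8j\epsilon\ge1$, then $E_{good}$ may be empty. So assume $8j\epsilon<1$, that is, $n\dmin^2>3+\log j$.
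\item If $\delta'''\le0$, then $-n\delta'''=n|\dmin|>1$. The permitted error exceeds $2$, and the players may output a fixed transcript without communicating.
\item If $\theta\ge\frac15$, then $\eta_3\ge j\log q$, and the players may run $\pi^n$ itself after an empty first message.
\end{itemize}
We are left with $0<\dmin\le\dmax\le\theta<\frac15$.

The first inequality in \eqref{eq:hyp} is trivial for $a=1$. For $a\ge2$, put $v=e^{-2k\delta^2}$, so that $4v\le\epsilon$ by \eqref{eq:sample}. Since $\theta\ge a\delta$ and $a^2/4\ge a-1$,
\[
  2^ae^{-k\theta^2/2}\le2^av^{a-1}=4v(2v)^{a-2}\le\epsilon.
\]
For the second inequality, we use $\theta\ge\delta'$ and $\delta'''\ge\dmin\ge3\dmin^2$ to get
\[
  2^de^{-n\theta^2/2}\le\Big(\frac{2}{(n+1)^2}\Big)^d2^{-n\delta'''}\le n^{-3/2}\epsilon^3=\beta^3.
\]

Theorem~\ref{thm:main} therefore applies. Its failure probability is at most $5\epsilon\le8j\epsilon$, and its error is at most $4\beta\le1/\sqrt n\le\dmin\le\delta''$. We also have
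\[
  \log s\le\log n+n\dmin^2+O(1),\qquad \lambda\le4n\dmin^2+\tfrac32\log n.
\]
The first of these gives the length of Bob's first message. Together with $9\dmin^2\le3\dmax$, they also give
\[
  L-k\log a\le j\big(4n\gamma(q,\theta)+d\log(n+1)+4\log n+9n\dmin^2+O(1)\big)\le n\eta_3.
\]
The remaining claims are those of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
Take $j=1$, binary alphabets and $M_1=X$, so that $IC_t(\pi)=H(X|Y)_t$. Let $\delta=\delta'=\delta''<\frac14$ be a constant, and put $\sigma=\lim_n\dmin^2=\delta^4/(2\ln2)^2$. Choose $\delta$ so small that $2\sigma+\eta_3<0.02$ for large $n$. Fix a rational $\delta_s\in(0,\sigma]$, and let $n\to\infty$ with $n\delta_s$ an integer.

Suppose that protocols with the stated properties exist. Bob's message then has at most $(3\sigma+o(1))n$ bits. Let $Z$ consist of this message and the common random string. Let $A$ be the event that Alice sends at most $0.98n$ bits and outputs her own input. This event is determined by $X^n$, $Z$ and Alice's private coins. We compare two experiments, in both of which $Y^n$ is uniform.

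In the first, a random set $J$ contains each position independently with probability $\frac14$. The string $X^n$ copies $Y^n$ on $J$ and has fresh uniform bits elsewhere. Then $H(X|Y)_t\to h_2(3/8)<0.96$ in probability, so
\[
  \Pr\nolimits_1[A]\ge1-\delta/2-o(1)\ge\tfrac78-o(1).
\]

In the second, $X^n$ is uniform and independent of $Y^n$. Given Bob's input, his coins and the common string, messages of at most $0.98n$ bits can lead him to at most $2^{0.98n+1}$ outputs. On $A\cap E_{good}$, one of these is $X^n$. Hence
\[
  \Pr\nolimits_2[A]\le2^{-n\dmin^2+3}+2^{1-0.02n}\le2^{-(\sigma-o(1))n}.
\]

The distribution of $(X^n,Z)$ in the second experiment is the product of its marginals in the first. By data processing for relative entropy, the first experiment satisfies
\[
  I(Z;X^n)\ge\Pr\nolimits_1[A]\log\frac1{\Pr_2[A]}-1\ge\big(\tfrac78\sigma-o(1)\big)n.
\]
On the other hand, the bits of $Y^n$ are independent, so the chain rule gives
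\[
  I(Z;X^n)\le I(Z;Y_J|J)\le\E_J\sum_{c\in J}I(Z;Y_c|Y_{<c})=\tfrac14I(Z;Y^n)\le\big(\tfrac34\sigma+o(1)\big)n.
\]
These two bounds contradict each other for large $n$.
\end{proof}

\end{document}
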